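# Scheduling for Restart-Based Fault-Tolerance: Tight Utilization and Speed Bounds on One Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that recovers from software faults by restarting its whole platform loses the progress of every unfinished job. Under rate-monotonic scheduling this limits the guaranteed utilization to 50%. The limited-preemption schemes proposed for restart-based recovery have sufficient tests, but no guarantee relative to the best possible scheduler.

We determine how much of this loss is unavoidable for sporadic tasks on one processor, using a form of EDF in which the non-preemptive ending of a job depends on the job that tries to preempt it. With implicit deadlines and at most $k$ restarts in any interval of twice the longest period, all deadlines are met whenever $U+k(u_{\max}+C_r/T_{\min})\le 1$. Here $U$ is the total utilization, $u_{\max}$ the largest task utilization, $C_r$ the restart time and $T_{\min}$ the shortest period. This bound is tight for every utilization vector, and would be no higher if a fault destroyed only the running job. We extend it to systems with non-critical tasks. With constrained deadlines, all tasks critical and at most $k$ restarts per hyper-period, speed $(k+3)/(k+2)$ lets every task set that tolerates $k$ single-job faults tolerate $k$ full restarts. No deterministic online scheduler achieves this with less speed. For one restart the factor is $4/3$.

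## I. Introduction

Safety-critical controllers depend on operating systems and libraries that are too large to verify. Abdi, Mancuso, Tabish and Caccamo [1] proposed to tolerate faults in these layers by restarting the platform from a clean image. The plant stays safe if every interrupted safety-critical job can be executed again before its deadline. They call a task set that admits such a schedule *RBR-feasible* (feasible under restart-based recovery).

A restart is more expensive than the faults usually studied in real-time scheduling, because it destroys the running job together with the whole chain of jobs preempted beneath it. Pandya and Malek [2] showed that the rate-monotonic utilization bound then drops to 50%. Abdi et al. shortened the chain by limiting preemption, gave sufficient tests for four fixed-priority disciplines, and compared them by simulation.

This leaves open the question that decides whether the design is affordable: under the best scheduler, how much more does it cost to restart everything than to re-execute one job? Forbidding preemption removes the chain but blocks urgent jobs, so a large cost may seem unavoidable.

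We show that the extra cost is zero in terms of utilization bounds, and exactly one third in terms of speed for a single restart. The scheduler lets a job be non-preemptive near its end, for a length that depends on both that job and the job that wants to preempt it. The contributions, all for one processor, are as follows.

- **The optimal utilization bound.** For implicit-deadline sporadic tasks with at most $k$ restarts in any interval of length $2T_{\max}$, the condition $U+k(u_{\max}+C_r/T_{\min})\le1$ suffices (Theorem 1). For every utilization vector, it is necessary when all periods are equal (Theorem 3). For light tasks and short restarts the bound approaches 100%, whereas no fixed-priority discipline of [1] has a bound above $\ln 2$ (Proposition 1).
- **Non-critical workload.** Under the same assumptions, we give a bound for systems in which only some tasks must survive restarts (Theorem 2). It is tight when the critical tasks have equal utilizations (Theorem 3).
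- **The exact speed cost of restarting.** For constrained-deadline sporadic tasks, all critical, with at most $k$ restarts per hyper-period, speed $(k+3)/(k+2)$ is necessary and sufficient for a deterministic online scheduler to match single-job re-execution (Theorems 4 and 5, Corollary 1). The same speed suffices to match any restart-tolerant schedule of periodic tasks with known phases, for $k$ restarts in total (Corollary 2).

## II. Background on Restart-Based Recovery

In the architecture of [1], each control loop has a verified safety controller, an unverified complex controller and a decision module. Only the safety controllers are critical. A watchdog triggers the restart. A clock and a small non-volatile memory tell the restarted system which jobs are still owed.

We take this architecture as given and study the scheduling problem it creates. As in the analysis of [1], a restart may occur at an arbitrary instant. Any time lost in detecting the fault must be included in the restart time.

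## III. System Model and Assumptions

### A. Sporadic Tasks

Task $\tau_i$ has worst-case execution time (WCET) $C_i$, relative deadline $D_i$ and period $T_i$, with $0<C_i\le D_i\le T_i$. Its jobs are released at nonnegative times at least $T_i$ apart. Periodic tasks with arbitrary phases are a special case. Deadlines are *implicit* if $D_i=T_i$ for all $i$, and *constrained* in general.

A job $J$ has release time $r_J$, deadline $d_J$ and *window* $[r_J,d_J]$. We write $C_J,D_J,T_J$ for the parameters of its task. A released, incomplete job is *pending*.

Let $u_i=C_i/T_i$ and $U=\sum_i u_i$. The hyper-period $H$ is the least common multiple of the periods, or $\infty$ if there is none. For $L\ge D_{\min}$ define

$$\mathrm{dbf}(L)=\sum_{i:\,D_i\le L}\left(\left\lfloor\frac{L-D_i}{T_i}\right\rfloor+1\right)C_i,\qquad M(L)=\max_{i:\,D_i\le L}C_i .$$

The jobs whose windows lie in an interval of length $L$ have total WCET at most $\mathrm{dbf}(L)$, and synchronous periodic release attains this value [3].

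All tasks are critical unless stated otherwise. The quantities $u_{\max}$, $T_{\min}$ and $T_{\max}$ always range over the critical tasks.

### B. Fault and Recovery Model

- **A1.** Tasks are independent and do not self-suspend. Scheduling overhead is negligible.
- **A2.** A restart at instant $x$ erases the progress of every job not complete by $x$. The processor is down during $[x,x+C_r)$.
- **A3.** Release times and completions are remembered across restarts.
- **A4.** The restart instants $x_1<x_2<\cdots$ satisfy $x_{i+k}-x_i\ge\Delta$. Thus a half-open interval of length $\Delta$ contains at most $k$ of them. The value $\Delta=\infty$ means at most $k$ restarts in total.

The assumption of [1] that restarts are more than a hyper-period apart is covered by $k=1$, $\Delta=H$.

A half-open interval $I$ of length at most $\Delta$ contains at most $kC_r$ units of downtime. Indeed, its downtime is at most $\int_0^{C_r}|\{i:x_i+y\in I\}|\,dy$, and the integrand is at most $k$.

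### C. RBR-Feasibility

Following [1], a scheduler is *correct* for a task set if, for every release sequence, (i) all critical jobs meet their deadlines under every restart pattern allowed by A4, and (ii) all jobs meet their deadlines when no restart occurs. The task set is *RBR-feasible* if it has a correct scheduler.

Schedulers are deterministic, know the task parameters, and never know future restarts. An *online* scheduler does not know future releases either. Our lower bounds use full WCETs and at most $k$ restarts in total, so they hold for every $\Delta$.

**Lemma 1.** *Suppose that a correct scheduler exists. Let an interval $I$ contain the windows of some critical jobs, with total WCET $S>0$ and largest WCET $M$. Then $S+k(M+C_r)\le|I|$. In particular, if all tasks are critical, then*

$$\mathrm{dbf}(L)+k\,(M(L)+C_r)\le L\qquad\text{for all } L\in[D_{\min},H]. \tag{1}$$

*This holds even if a fault erases only the running job.*

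*Proof.* Choose one of these jobs with WCET $M$. Trigger a restart whenever its progress reaches $M-\varepsilon$, until $k$ restarts have occurred. The wasted execution, the $k$ disjoint downtimes and the work $S$ must all fit in $I$. Let $\varepsilon\to0$. ∎

## IV. Pairwise Non-Preemptive Endings

### A. The Scheduler

The scheduler, EDF-PE, is specified by a nonnegative number $Q(K,J)$ for each pair of jobs. It is the length of the non-preemptive ending of $K$ *against* $J$.

Jobs are ordered by deadline, with ties broken by earlier release and then by task index. Started, incomplete jobs are kept on a stack. A completion pops the stack and a restart empties it. Let $\mathrm{rem}(K)$ be $C_K$ minus the current progress of $K$.

The following steps are taken at each release, completion and end of downtime, provided that the processor is up and a job is pending. Simultaneous events are handled together.

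1. Let $F$ be the first pending job in the order.
2. If the stack is empty, push $F$. If its top is $K\ne F$ and $\mathrm{rem}(K)>Q(K,F)$, push $F$.
3. Run the top of the stack.

A pushed job precedes all jobs beneath it, so $F$ is never pushed while it is already on the stack.

The four preemption rules of [1] have this form. Full preemption is $Q=0$, and no preemption is $Q=C_K$. For ordinary non-preemptive endings, $Q$ depends only on $K$. For preemption thresholds, $Q\in\{0,C_K\}$.

### B. Preemption Chains and Busy Windows

**Lemma 2.** *If $J$ lies directly above $K$ on the stack, then $J$ was released after $K$ was pushed, $d_J<d_K$, and $\mathrm{rem}(K)>Q(K,J)$. In particular, $D_J<D_K$.*

*Proof.* Job $J$ precedes $K$, and $K$ was the first pending job when it was pushed. So $J$ was released after that instant, and the tie-breaking rule gives $d_J<d_K$. The inequality on $\mathrm{rem}(K)$ held when $J$ was pushed, and $K$ has not run since. ∎

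The next lemma adapts the usual busy-window argument [3].

**Lemma 3.** *Fix a time $d$, and call a job* urgent *if its deadline is at most $d$. Let $J^*$ be an urgent job that is incomplete at time $t_1>r_{J^*}$. Let $t_0$ be the last instant not after $r_{J^*}$ at which all urgent jobs released strictly earlier are complete.*

*(a) At each $t\in(t_0,t_1]$, some urgent job released before $t$ is incomplete. An urgent job is pending at every instant of $[t_0,t_1)$, and each such job has its window in $[t_0,d]$.*

*(b) Call a non-urgent job $K$ that runs in $[t_0,t_1)$ a* blocker. *It has been on the stack since before $t_0$, so $r_K<t_0$ and $d_K>d$. It runs only while $\mathrm{rem}(K)\le Q(K,F)$ for a pending urgent job $F$. Its total execution in $[t_0,t_1)$ is therefore at most the largest such $Q(K,F)$.*

*(c) For each $t\in(t_0,t_1]$,*

$$t-t_0<S+B+W+N, \tag{2}$$

*where, within $[t_0,t)$, $S$ is the total WCET of the urgent jobs released, $B$ is the execution of blockers, $W$ is the urgent work erased by restarts, and $N$ is the downtime.*

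*Proof.* The instants at which an earlier-released urgent job is incomplete form a locally finite union of open intervals that omits $0$. Hence $t_0$ exists. Its maximality and the choice of $J^*$ give (a), and show that an urgent job is released at $t_0$. This part does not depend on the scheduler.

By (a), the first pending job is urgent throughout $[t_0,t_1)$, so only urgent jobs are pushed. A non-urgent job can therefore run only if it was pushed earlier, has not been erased, and fails the test in step 2. This gives (b).

The processor is down or executing throughout $[t_0,t)$. Its urgent execution that has not been erased is less than $S$, because one of these jobs is incomplete at $t$. This gives (c). ∎

## V. RBR-Feasibility with Implicit Deadlines

In this section we write

$$\rho=k\left(u_{\max}+\frac{C_r}{T_{\min}}\right)$$

and use the endings

$$Q(K,J)=C_K\,\frac{D_J}{D_K}. \tag{3}$$

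With implicit deadlines, $Q(K,J)=u_KT_J$. Thus $K$ may delay $J$ by exactly the share of $J$'s window that the utilization of $K$ already pays for. The same choice makes the progress along a preemption chain telescope.

**Lemma 4.** *Under (3), let $\mathcal S$ be a nonempty set of jobs on the stack, and let $K$ be the lowest of them. Their total progress is at most $D_K\max_{J\in\mathcal S}C_J/D_J$.*

*Proof.* List the stack from $K$ upward as $J_1,\dots,J_p$, and put $D_{J_{p+1}}=0$. By Lemma 2, the progress of $J_j$ is at most

$$\frac{C_{J_j}}{D_{J_j}}\,\bigl(D_{J_j}-D_{J_{j+1}}\bigr).$$

The differences are positive and sum to $D_K$. ∎

**Lemma 5.** *Let $\Delta\ge2T_{\max}$, and let $[a,d]$ have length $L\ge T_{\min}$. Suppose that some restarts $x\in[a,d)$ are each charged at most $u_{\max}|I_x|$, where $I_x\subseteq[a,d]$ is a half-open interval that contains $x$ and has length at most $T_{\max}$. Then the total charge plus the downtime in $[a,d)$ is at most $\rho L$.*

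*Proof.* If $t\in I_x$, then $|x-t|<T_{\max}$. By A4, each $t$ lies in at most $k$ of the intervals, so $\sum_x|I_x|\le kL$. The downtime is at most $kC_r\lceil L/(2T_{\max})\rceil\le kC_rL/T_{\min}$. ∎

### A. Critical Workload

**Theorem 1.** *Let deadlines be implicit, $k\ge0$ and $\Delta\ge\min\{2T_{\max},H\}$. If $U+\rho\le1$, then EDF-PE with the endings (3) is correct.*

*Proof.* Suppose that $d$ is the earliest missed deadline. Apply Lemma 3 to a job that misses it, with $t_1=d$, and put $L=d-t_0\ge T_{\min}$.

Urgent jobs in the window belong to tasks with $T_i\le L$, and such a task releases at most $u_iL$ urgent work. A blocker $K$ belongs to a task with $T_K>L$, and no task has two blockers. By Lemma 3(b), $K$ runs for at most $u_KL$. The two groups of tasks are disjoint, so

$$S+B\le UL. \tag{4}$$

Consider a restart at $x\in[t_0,d)$ that erases urgent work. Let $K$ be the lowest urgent job on the stack. By Lemma 4, the urgent work erased is at most $u_{\max}T_K$. The interval $I_x=[r_K,d_K)$ lies in $[t_0,d]$. It contains $x$ because no deadline before $d$ is missed.

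If $\Delta\ge2T_{\max}$, Lemma 5 gives $W+N\le\rho L$. Then (2) and (4) give $L<(U+\rho)L$, a contradiction.

If instead $\Delta\ge H$, apply (2) at $t=t_0+\ell$, where $\ell=\min\{L,H\}$. We still have $S+B\le U\ell$: when $L>H$ there are no blockers, and a hyper-period releases at most $UH$ work. There are at most $k$ restarts, each erasing at most $u_{\max}\ell$ urgent work, and $N\le kC_r$. Hence $\ell<(U+\rho)\ell$, again a contradiction. ∎

The endings (3) do not depend on $k$, $\Delta$ or $C_r$. One scheduler therefore uses the full processor when there are no restarts, and tolerates as many restarts as the spare utilization covers. For $k=1$ and $C_r=0$ the condition is $U+u_{\max}\le1$, which every task set with $U\le1/2$ satisfies.

### B. Non-Critical Workload

Let $U_c$ and $U_{nc}$ be the utilizations of the critical and non-critical tasks. Assume $\rho<1$ and put $\lambda=1-\rho$. We combine EDF-PE with the virtual deadlines of EDF-VD [4], using two modes.

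In *normal mode*, a critical task has virtual relative deadline $V_i=\lambda T_i$, and a non-critical task has $V_i=T_i$. EDF-PE runs with these deadlines, both in the job order and in (3).

A restart switches the system to *recovery mode*. Non-critical jobs are discarded, and EDF-PE runs the critical jobs with their real deadlines. Normal mode resumes when the processor is up and no critical job is pending.

**Theorem 2.** *Let deadlines be implicit, $\Delta\ge2T_{\max}$ and $\rho<1$. The two-mode scheduler is correct if*

$$U_{nc}+\frac{U_c}{1-\rho}\le1. \tag{5}$$

*Proof.* Condition (5) says that $\sum_iC_i/V_i\le1$. Each period of normal mode starts with no backlog, and its releases are legal for tasks with periods $V_i$. By Theorem 1 with $k=0$, no virtual deadline is missed in normal mode. This proves requirement (ii).

Suppose that $d$ is the earliest missed deadline of a critical job. The system is then in recovery mode throughout an interval $[t^*,d)$ that begins with a switch from normal mode at $t^*<d$. Call the critical jobs with real deadline at most $d$ *urgent*, and define $t_0$ from the missing job as in Lemma 3.

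If $t_0\ge t^*$, the window $[t_0,d)$ lies in recovery mode. The proof of Theorem 1 applies to it, because (5) implies $U_c+\rho\le1$.

So assume $t_0<t^*$. An urgent job is pending throughout $[t^*,d)$, and the stack is emptied at $t^*$. Hence only urgent jobs run in $[t^*,d)$. Let $a<t^*$ be the earliest release time of an urgent job that is incomplete at $t^*$. Every job that runs in $[t^*,d)$ has its window in $[a,d]$.

Put $v=a+\lambda(d-a)$, and call a job *early* if its virtual deadline is at most $v$. The urgent job released at $a$ is early. Apply Lemma 3 to this job in normal mode, with $v$ in place of $d$ and $t_1=t^*$. Let $b\le a$ be the start of the resulting window. The processor is down or executing throughout $[b,d)$, and it executes only blockers of that window, early jobs released from $b$ on, and urgent jobs released from $a$ on. Put

$$Y=v-b=(a-b)+\lambda(d-a)\ \ge\ \lambda(d-b).$$

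We claim that, apart from erased urgent work, each task $\tau_i$ executes at most $(C_i/V_i)Y$ in $[b,d)$.

*Suppose that $\tau_i$ has a blocker $K$.* Then $r_K<b$ and $r_K+V_i>v$, so no later job of $\tau_i$ is early. If $\tau_i$ is critical, then

$$r_K+\lambda T_i>a+\lambda(d-a)\ge r_K+\lambda(d-r_K),$$

so $r_K+T_i>d$, and neither $K$ nor a later job of $\tau_i$ is urgent. In either case $K$ is the only job of $\tau_i$ that runs, and it runs only before $t^*$. Lemma 3(b) bounds its execution by $(C_i/V_i)Y$.

*Suppose that $\tau_i$ has no blocker, and that $q\ge1$ of its jobs run.* If the last of them is early, then $qV_i\le(q-1)T_i+V_i\le Y$. If it is urgent, then $qV_i=\lambda qT_i\le\lambda(d-b)\le Y$. Non-urgent jobs run only before $t^*$, so each job contributes at most $C_i$. This proves the claim, and these contributions sum to at most $Y$.

It remains to bound the erased urgent work. At a restart, let $K$ be the lowest urgent job on the stack. At $t^*$, Lemma 4 with virtual deadlines bounds the loss by $(u_{\max}/\lambda)V_K=u_{\max}T_K$. At later restarts it gives the same bound directly. The interval $[r_K,d_K)$ lies in $[a,d]$ and contains the restart. By Lemma 5, erased urgent work and downtime total at most $\rho(d-a)$.

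Since an urgent job is incomplete at $d$,

$$d-b<Y+\rho(d-a)=d-b,$$

a contradiction. ∎

### C. Optimality of the Bounds

**Theorem 3.** *Let $k\ge1$. The following hold even for schedulers that know all releases in advance.*

*(a) If all tasks are critical, have the same period and implicit deadlines, and $U+\rho>1$, then the task set is not RBR-feasible.*

*(b) Take any number of critical implicit-deadline tasks with the same period and the same utilization, with $\rho<1$. Let $U_{nc}\in(0,1)$ violate (5). Adding one non-critical task with utilization $U_{nc}$ and a sufficiently short period gives a task set that is not RBR-feasible.*

*Proof.* Let $T$ be the common period. Part (a) is Lemma 1 with $L=T$.

For (b), let the added task have period $p$, and release all tasks synchronously and periodically. In the run without restarts, let $f$ be the time at which the last of the critical jobs released at $0$ completes. The non-critical deadlines are met in this run, so $f\ge U_cT+U_{nc}(f-p)$.

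Now restart just before $f$, and $k-1$ more times just before that job would complete. Correctness requires $f+k(u_{\max}T+C_r)\le T$, that is, $f\le(1-\rho)T$. Together these give

$$U_cT-U_{nc}\,p\le(1-\rho)(1-U_{nc})\,T.$$

For small $p$, this contradicts the violation of (5). ∎

## VI. RBR-Feasibility with Constrained Deadlines

With constrained deadlines, a task's utilization no longer pays for the blocking it causes, and restarts become strictly more expensive than single-job faults. In this section all tasks are critical and $k\ge1$.

### A. RBR-Feasibility Analysis

Give each job a *weight* $m_J\ge C_J$, such that $m_J\le m_K$ whenever the window of $J$ lies in the window of $K$. For a parameter $\beta\in[0,1]$, use the endings

$$Q(K,J)=\beta\,m_J. \tag{6}$$

**Lemma 6.** *In the setting of Lemma 3(c) with the endings (6), let $\mu$ be the largest weight of an urgent job released in $[t_0,t)$. If at most $k$ restarts occur in $[t_0,t)$, then*

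$$B\le\beta\mu,\qquad W\le(k-1+\beta)\mu+(1-\beta)S .$$

*Proof.* Consider the stack at $t_0$, after any completion and before any push. Its jobs are non-urgent and their windows contain $[t_0,d]$, so their weights are at least $\mu$. By Lemma 2, every job below the top has $\mathrm{rem}>\beta\mu$. By Lemma 3(b), none of those jobs runs in $[t_0,t)$, and the top job runs for at most $\beta\mu$. This bounds $B$.

Let $x_1<\dots<x_q$ be the restarts in $[t_0,t)$ that erase urgent work, so $q\le k$. We may assume $q\ge1$. At $x_i$, the urgent jobs on the stack form a top segment $J_1,\dots,J_p$, listed upward. For $j<p$, Lemma 2 shows that the progress of $J_j$ is at most $C_{J_j}-\beta C_{J_{j+1}}$. Write $K_i=J_1$ and $A_i=\{J_2,\dots,J_p\}$. The urgent work erased at $x_i$ is then at most

$$C_{K_i}+(1-\beta)\sum_{J\in A_i}C_J .$$

The jobs of $A_i$ were released before $x_i$ and after $K_i$ was last pushed. For $i>1$, they were therefore released after $x_{i-1}$. So the sets $A_i$ are pairwise disjoint, and none contains $K_1$. Summing over $i$ gives

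$$W\le\sum_{i=1}^qC_{K_i}+(1-\beta)(S-C_{K_1})\le(q-1+\beta)\mu+(1-\beta)S.\qquad∎$$

For sporadic tasks we take $m_J=M(D_J)$, which depends only on the task of $J$.

**Theorem 4.** *Let $\Delta\ge H$ and $\beta\in[0,1]$. EDF-PE with $Q(K,J)=\beta M(D_J)$ is correct if, for all $L\in[D_{\min},H]$,*

$$(2-\beta)\,\mathrm{dbf}(L)+(k-1+2\beta)\,M(L)+kC_r\le L. \tag{7}$$

*For $L\ge D_{\max}$, the coefficient of $M(L)$ may be lowered to $k-1+\beta$.*

*Proof.* Suppose that a job misses its deadline $d$. Apply Lemma 3 with $t_1=d$, and take $t=t_0+\ell$ with $\ell=\min\{d-t_0,H\}\ge D_{\min}$.

We have $S\le\mathrm{dbf}(\ell)$. If $\ell=d-t_0$, this follows from Lemma 3(a). If $\ell=H$, it follows from $S\le UH=\mathrm{dbf}(H)$. Also $\mu\le M(\ell)$, there are at most $k$ restarts, and $N\le kC_r$. Substituting Lemma 6 into (2) contradicts (7) at $L=\ell$.

A blocker has relative deadline greater than $d-t_0$. So $B=0$ when $\ell\ge D_{\max}$, which gives the last statement. ∎

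**Remark.** If a fault erases only the running job, the same argument for preemptive EDF has $B=0$ and $W\le kM(\ell)$. Thus (1) is the exact condition for tolerating single-job faults when $\Delta\ge H$; see [5], [6] for job sets. At $\beta=1$, condition (7) reads $\mathrm{dbf}(L)+(k+1)M(L)+kC_r\le L$. Surviving $k$ restarts therefore requires at most one more re-execution per window than surviving $k$ single-job faults.

### B. A Matching Lower Bound

Theorem 4 trades the coefficient of $\mathrm{dbf}$ against that of $M$. No online scheduler improves any point of this trade-off.

**Theorem 5.** *Let $\Delta\ge H$, $C_r\ge0$, $\alpha\in[1,2]$ and $\gamma\ge0$. The condition*

$$\alpha\,\mathrm{dbf}(L)+\gamma\,M(L)+kC_r\le L\qquad\text{for all }L\in[D_{\min},H] \tag{8}$$

*guarantees a correct online scheduler for every constrained-deadline sporadic task set if and only if $2\alpha+\gamma\ge k+3$.*

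*Proof.* If $2\alpha+\gamma\ge k+3$, apply Theorem 4 with $\beta=2-\alpha$. For the converse, assume $2\alpha+\gamma<k+3$.

*The task set.* Put $y_1=\alpha+\gamma-k-1$. Then $y_1<2-\alpha$, so we can choose $\delta>0$ with $y_1<2-\alpha-\delta$. Define

$$y_{m+1}=2y_m-(2-\alpha-\delta).$$

The distance of $y_m$ below $2-\alpha-\delta$ doubles at each step. Hence $y_m<1-\delta$ for all $m$, and there is a first index $n$ with $y_n<0$.

Take tasks $\tau_1,\dots,\tau_n$ with $C_m=1$, $D_m=\alpha m+\gamma+kC_r$ and common period $D_n$. For $D_1\le L\le H=D_n$, the value $\mathrm{dbf}(L)$ is the largest $m$ with $D_m\le L$. So (8) holds. Put

$$g_m=D_m-(m+k-1+kC_r).$$

Direct substitution gives

$$g_{m+1}=g_m+\alpha-1,\qquad g_1-y_1=1,\qquad g_{m+1}-y_{m+1}=(g_m-y_m)+(1-y_m-\delta). \tag{9}$$

*The releases.* Suppose that a correct online scheduler exists, and run it without restarts. Each task $\tau_m$ releases a single job $J_m$, at a time $r_m$. Set $r_n=0$. For $m=n-1,\dots,1$, release $J_m$ as soon as $J_{m+1}$ has received $1-y_m-\delta$ units of execution, or at $r_{m+1}+\alpha$ if that is earlier. Since $r_m\le r_{m+1}+\alpha$, the deadlines satisfy $d_1\le\dots\le d_n$.

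Now fix this release sequence. The scheduler is deterministic and online, so it repeats the same run until a restart occurs.

*One of $J_1,\dots,J_m$ must complete by $r_m+g_m$.* Otherwise, restart at a time $t>r_m+g_m$ at which none is complete. Restart $k-1$ more times, each time $J_1$ reaches progress $1-\varepsilon$. All $m$ jobs are due by $d_m$, so

$$d_m-t\ge m+(k-1)(1-\varepsilon)+kC_r.$$

For small $\varepsilon$, this contradicts $d_m-t<D_m-g_m$.

*The forced chain.* Let $f$ be the completion time of $J_1$ in the run without restarts. We prove by induction on $m\le n$ that

1. $J_2,\dots,J_m$ are incomplete at $f$, and
2. $J_1,\dots,J_m$ together receive at least $g_m-y_m$ units of execution in $[r_m,f]$.

By the preceding paragraph, statement 1 implies $f\le r_m+g_m$. Both statements hold for $m=1$ by (9).

Assume them for some $m<n$. Then jobs other than $J_1,\dots,J_m$ receive at most $y_m$ units in $[r_m,f]$. Job $J_{m+1}$ received at most $1-y_m-\delta$ units before $r_m$, so it is incomplete at $f$. This proves statement 1 for $m+1$, and hence $f\le r_{m+1}+g_{m+1}$.

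If $r_m=r_{m+1}+\alpha$, then

$$f-r_{m+1}\ge\alpha+g_m-y_m=g_{m+1}+1-y_m>g_{m+1},$$

which is impossible. So $J_{m+1}$ received exactly $1-y_m-\delta$ units before $r_m$. By (9), statement 2 holds for $m+1$.

At $m=n$ we obtain $g_n-y_n\le f-r_n\le g_n$. This contradicts $y_n<0$. ∎

### C. The Speed Cost of Restarting

A processor of speed $s$ divides all execution times by $s$. We do not assume that it shortens $C_r$. Let

$$s_k=\frac{k+3}{k+2}.$$

**Corollary 1.** *Let $\Delta\ge H$. Every constrained-deadline sporadic task set that satisfies (1) at unit speed is correctly scheduled by EDF-PE at speed $s_k$. This includes every RBR-feasible task set. For each $s\in[1,s_k)$, some task set satisfies (1) at unit speed and has no correct online scheduler at speed $s$.*

*Proof.* A task set satisfies (1) at unit speed exactly when its version at speed $s$ satisfies (8) with $\alpha=s$ and $\gamma=ks$. The inequality $2s+ks\ge k+3$ is equivalent to $s\ge s_k$. Apply Theorem 5, whose scheduler at $s=s_k$ is EDF-PE with $\beta=(k+1)/(k+2)$. Lemma 1 covers RBR-feasible sets. ∎

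Periodic tasks with known phases need a separate statement, since their releases may never attain $\mathrm{dbf}$.

**Corollary 2.** *Fix a release sequence that is known in advance, and let $\Delta=\infty$. If any scheduler is correct for it at unit speed, then EDF-PE is correct for it at speed $s_k$. Here $\beta=(k+1)/(k+2)$, and $m_J$ is the largest WCET, at speed $s_k$, of a job whose window lies in that of $J$.*

*Proof.* These are valid weights. Suppose that a deadline $d$ is missed, and apply Lemmas 3 and 6 with $t=t_1=d$. Let $\hat S$ and $\hat M$ be the total and largest unit-speed WCET of the jobs with windows in $[t_0,d]$. Then $S\le\hat S/s_k$ and $\mu\le\hat M/s_k$. Since $2-\beta=s_k$ and $k-1+2\beta=ks_k$, inequality (2) gives $d-t_0<\hat S+k\hat M+kC_r$. This contradicts Lemma 1. ∎

## VII. Evaluation

We compare the schedulers analytically, with $C_r=0$.

**Proposition 1.** *For $n\ge3$, take implicit-deadline sporadic tasks with $C_i=1$ and $T_i=n-2+i$, for $i=1,\dots,n$. Their utilization tends to $\ln2$ as $n\to\infty$. Each of the four disciplines of [1] can miss a deadline under every priority assignment, even without restarts. Preemptive EDF can miss a deadline after one restart. EDF-PE is correct for $k=\lfloor(1-U)(n-1)\rfloor$ and $\Delta\ge2T_{\max}$.*

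*Proof.* The first claim about deadlines uses the worst case of Liu and Layland [7]. Release all tasks synchronously and periodically, and let $\tau_p$ have the lowest priority. In all four disciplines, its job can start only when no other job is pending. For every $t<T_p$, the other tasks release more than $t$ units in $[0,t]$: they release $n-1$ units at time $0$, and one more at each of $T_1,\dots,T_{p-1}$. So the first job of $\tau_p$ does not start before its deadline.

For EDF, release one job of $\tau_i$ at time $(n-i)(1-1/n)$. Its deadline is $2n-2-(n-i)/n$, so each job preempts the previous one. A restart at time $n-1$ leaves $n$ units of work, all due by $2n-2$.

The last claim is Theorem 1 with $u_{\max}=1/(n-1)$. ∎

For $n=100$, the utilization is about $0.701$, and EDF-PE tolerates 29 restarts in every interval of length $2T_{\max}$.

The running example of [1] has $(C_i,T_i)=(1,3),(2,8),(4,22)$. It is shown there to fail after one restart under both fully preemptive and fully non-preemptive fixed-priority scheduling. Theorem 4 with $k=\beta=1$ accepts it for all sporadic releases. For $L<22$ one checks that $\mathrm{dbf}(L)+2M(L)\le L$, with equality at $L=3,8,9$. For $L\ge22$, we have $\mathrm{dbf}(L)+M(L)\le\frac{101}{132}L+4\le L$.

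## VIII. Related Work

Most fault-tolerant scheduling assumes that a fault affects one job. Ghosh et al. [8] reserve a backup utilization equal to the largest task utilization for rate-monotonic scheduling, and Beitollahi et al. [9] add time redundancy to EDF. Liberato et al. [5] and Aydin [6] give exact EDF tests for multiple faults. Theorem 1 shows that a reserve of $u_{\max}$ per fault also covers the loss of all preempted jobs.

Recovery of all unfinished jobs was analyzed by Pandya and Malek [2] for rate-monotonic scheduling. Their 50% bound is, to our knowledge, the best earlier utilization guarantee in this model. Haque et al. [10] analyze the same recovery action under fault bursts. The closest work is that of Abdi et al. [1], from which we take the problem and the idea of limiting preemption to shorten the chain. Our bounds on erased work build on their recurrence for non-preemptive endings. We know of no earlier bound for this model that is tight over all schedulers.

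Preemption thresholds are due to Wang and Saksena [11], and limited-preemption EDF to Baruah [12]. Bril et al. [13] allow thresholds to change within a job under fixed priorities, and Cavicchio and Fisher [14] also combine thresholds with limited preemption. Combining the two mechanisms is therefore not new. What we add are the choices (3) and (6) and their tight analysis under restarts.

The stack discipline and the single-blocker argument in Lemma 6 are modeled on Baker's stack resource policy [15]. The telescoping in Lemma 4 is a weighted form of a familiar property of shortest-remaining-time scheduling. Theorem 2 adapts the virtual deadlines and per-task accounting of EDF-VD [4] to blocking and erased work.

## IX. Conclusion

On one processor, and under the stated limits on restart frequency, restarting the whole system has the same optimal utilization bound for implicit deadlines as re-executing one job. For constrained-deadline sporadic tasks that are all critical, it costs an online scheduler exactly a factor $(k+3)/(k+2)$ in speed. Both results are attained by EDF with one extra comparison per scheduling decision.

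Our bounds are tight over classes of task sets, and they are not exact tests for an individual task set. The lower bound of Corollary 1 is relative to single-job re-execution, and it uses the scheduler's ignorance of future releases. It remains open whether a smaller factor is possible for known releases, or relative to the best restart-tolerant scheduler.
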